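# An $O(L\log^2 n)$ iteration predictor-corrector algorithm for randomly rotated strictly monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear complementarity problems (LCPs) of order $n$ whose matrix $M$ is positive definite but not necessarily symmetric. The data $(M,q)$ may follow any distribution that is invariant under orthogonal changes of coordinates. We present a predictor-corrector algorithm which, for large $n$ and with probability at least $1-1/n$, finds the exact solution in $O(L\log^2 n)$ iterations. An iteration uses one factorization of a Newton matrix and $O(\log^{19}n)$ back-solves. Here $L$ is one plus the logarithm of the ratio between the upper and lower quartiles of the singular values of $M$. No assumption is made on the extreme singular values, the size of the skew-symmetric part, the size of the solution, or the dependence between $M$ and $q$. For matrices that are only monotone we obtain an approximate version. The iterates are complementary rather than interior.

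**Keywords** Linear complementarity problem · Predictor-corrector algorithm · Average-case complexity · Orthogonal invariance · Principal pivot transform

## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the LCP asks for vectors $x,s$ with

$$s=Mx+q,\qquad x\ge0,\quad s\ge 0,\quad x^Ts=0. \tag{1.1}$$

The problem is monotone if $x^TMx\ge0$ for all $x$. It is strictly monotone if $x^TMx>0$ for all $x\neq0$, and it then has exactly one solution [6].

Kojima, Mizuno and Yoshise [8] solved monotone LCPs with $O(\sqrt n\log(1/\varepsilon))$ interior-point iterations in a small neighborhood of the central path. Ai and Zhang [2] obtained this bound in a wide neighborhood. Liu, Shang and Liu [9] preserved it after adding a corrector that reuses the factorization of the predictor, in the manner of Mehrotra [11]. The factor $\sqrt n$ remains in the recent bounds of Ma, Végh and Vladu [10]. For symmetric M-matrices, Vladu [20] reduced it to $n^{1/3}$.

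Computation on random data suggests a much weaker dependence on $n$. In [9], the average iteration count stays below nine for $100\le n\le1000$, with or without a skew-symmetric term in $M$. Mizuno, Todd and Ye [13] gave a heuristic argument for logarithmic growth. The rigorous probabilistic and smoothed analyses of linear programming in [3,7,21], however, retain a factor of at least $\sqrt n$.

We ask whether polylogarithmically many linear systems suffice on average, whatever the matrix is up to a rotation. Call the distribution of $(M,q)$ *orthogonally invariant* if

$$(UMU^T,Uq)\ \text{ has the same distribution as }\ (M,q)\quad\text{for every orthogonal }U. \tag{1.2}$$

For example, one may choose an arbitrary instance and apply a uniformly random $U$. The orthant stays fixed, so this changes the problem. Models with rotational symmetry go back to the work of Borgwardt [5] and Smale [17] on pivoting methods.

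Let $\sigma_1(M)\ge\dots\ge\sigma_n(M)$ be the singular values of $M$, and put

$$L=1+\log\frac{\sigma_{\lceil n/4\rceil}(M)}{\sigma_{\lceil 3n/4\rceil}(M)} .$$

Our main result, Theorem 3.2, applies to every orthogonally invariant distribution of strictly monotone LCPs with $q\ne0$. For large $n$, it gives the exact solution with probability at least $1-1/n$, using $O(L\log^2n)$ factorizations and $O(L\log^{21}n)$ back-solves. The factored matrices are *Newton matrices* $S+XM$, where $S,X\ge0$ are diagonal and $S+X$ is nonsingular. We know of no earlier bound polylogarithmic in $n$ that covers all these distributions.

The proof rests on an integral identity which shows that a scaled principal pivot transform of $M$ has few large singular values. This yields an error bound near the solution. It also allows one factorization to halve a bound on the number of misclassified indices.

Several tools are borrowed. The sign-change argument comes from the analysis of pivoting methods [1,18]. The inner predictor-corrector pair is Nemirovski's mirror-prox step [14]. The error bound uses the geometry of random hyperplane tessellations, as in [15], and the final step adapts the identification argument of Mehrotra and Ye [12].

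Section 2 describes the algorithm and proves the probabilistic lemmas. Section 3 establishes the iteration bound. Section 4 treats monotone matrices and Gaussian test problems, and Section 5 concludes.

We write $\ell=\log n$ and assume throughout that $n$ exceeds a suitable absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. The all-ones vector is $e$. Products, absolute values, square roots and positive parts $a^+$ of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For an integer $m$, let $\|a\|_{(m)}$ be the Euclidean norm of the $m$ entries of $a$ that are largest in absolute value, and let

$$\|a\|_{[m]}=\|a\|+\|a\|_1/\sqrt m .$$

Sorting the entries gives the following facts.

- The ratio $\|a\|_{(m)}/\sqrt m$ is nonincreasing in $m$, and it bounds all but $m$ entries of $|a|$.
- We have $|a|^T|b|\le\|a\|_{(m)}\|b\|_{[m]}$.
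- Every $b$ is a sum of $m$-sparse vectors whose norms add up to at most $\|b\|_{[m]}$.

## 2 Predictor-corrector algorithm

Until Sect. 4, $M$ is strictly monotone and $q\neq0$. A *basis* is a set $B\subseteq\{1,\dots,n\}$, with complement $\bar B$. It splits $z=(x,s)$ into a *basic part* $u$ and a *nonbasic part* $v$:

$$(u_j,v_j)=(x_j,s_j)\quad(j\in B),\qquad (u_j,v_j)=(s_j,x_j)\quad(j\in\bar B).$$

The equation $s=Mx+q$ becomes $u=P_Bv+u^B$. The matrix $P_B$ is the principal pivot transform of $M$, and it is strictly monotone. Setting $v=0$ gives the *basic solution* $(x^B,s^B)$. We call $B$ *optimal* if this solution is nonnegative, and we write $\eta_B=\|s^B\|/\|x^B\|$.

For $\alpha,\eta>0$, replacing $(M,q)$ by $(M/\eta,q/(\alpha\eta))$ divides $x$ by $\alpha$ and $s$ by $\alpha\eta$. The algorithm tries a sequence of such scalings. We first describe what it does for one of them, writing $(M,q)$ for the scaled data.

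An *iterate* consists of a basis $\hat B$ and nonnegative vectors $\hat x,\hat s$ of norm $\sqrt n$, supported on $\hat B$ and its complement respectively. Its intended accuracy is measured by an integer $m\le n$. Put

$$\lambda=\frac mn,\qquad R=\lambda\sqrt m,\qquad\theta=\ell^{-7},\qquad\hat u=\hat x+\hat s,$$

$$\Pi=\frac{\hat x\hat x^T+\hat s\hat s^T}{n},\qquad D=\theta\lambda^3\,\Pi+\frac{\theta\lambda}{\ell}(I-\Pi).$$

Note that $R^2=n\lambda^3$ and that $\Pi$ is an orthogonal projection. For $y\in R^n$, let $z(y)$ solve

$$s=Mx+q,\qquad v+D(u-\hat u)=y, \tag{2.1}$$

where $u,v$ refer to $\hat B$. Denote its basic part by $u(y)$. Differences of solutions satisfy

$$\triangle u^T\triangle y=\triangle x^TM\triangle x+\triangle u^TD\triangle u .$$

Hence (2.1) is uniquely solvable, and $u(y)$ is a monotone affine function of $y$. After elimination of $s$, the coefficient matrix is a Newton matrix plus a matrix of rank at most two. By the Sherman–Morrison–Woodbury formula, one factorization and two preliminary back-solves reduce each evaluation of $z(y)$ to one back-solve.

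We seek $y\ge0$ such that $u(y)$ is nearly nonnegative and nearly complementary to $y$. With $\omega=\hat u+\lambda e$, define

$$\|y\|_\circ=\max\Big\{\frac{\|y\|}{150R},\ \frac{\|\omega y\|_1}{150R^2}\Big\},\qquad \mathcal Y=\{y\ge0:\|y\|_\circ\le1\},$$

$$\psi(y)=\frac{\|y\|^2}{2(150R)^2}+\sum_j\frac{\omega_jy_j}{150R^2}\log\frac{\omega_jy_j}{150R^2}.$$

The dual norm is $\|u\|_*=\max_{y\in\mathcal Y}|u|^Ty$. On $\mathcal Y$, the function $\psi$ is $1$-strongly convex for $\|\cdot\|_\circ$ and varies by at most $\ell+1$. Let

$$W(y,y')=\psi(y)-\psi(y')-\nabla\psi(y')^T(y-y').$$

Start from the minimizer $y^0$ of $\psi$ on $\mathcal Y$. With $\gamma=1/(\ell^{10}R^2)$, the predictor and corrector are

$$
\begin{aligned}
y^{t+1/2}&=\arg\min_{y\in\mathcal Y}\ \gamma\,u(y^t)^Ty+W(y,y^t),\\
y^{t+1}&=\arg\min_{y\in\mathcal Y}\ \gamma\,u(y^{t+1/2})^Ty+W(y,y^t).
\end{aligned}\tag{2.2}
$$

When $m$ is small, only the indices in $J=\{j:\hat u_j\le3R\}$ remain to be classified. Put $\nu=n^{-9}$, and let $\hat\chi_j$ be $1$ on $\hat B$ and $-1$ elsewhere. For $a\in R^J$, consider the Newton system

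$$s=Mx+q,\qquad x_j+s_j=\begin{cases}(1-\nu)a_j,&j\in J,\\ (1-\nu)\hat\chi_j(x_j-s_j),&j\notin J.\end{cases}\tag{2.3}$$

With $|J|+1$ back-solves we obtain $Q,b$ such that $(x-s)_J=Qa+b$. Monotonicity gives $\|\triangle x-\triangle s\|\le\|\triangle x+\triangle s\|$, so $\|Q\|\le1-\nu$. Therefore

$$F(p)=Q\sqrt{p^2+\nu e}+b\qquad(p\in R^J) \tag{2.4}$$

is a contraction with factor $1-\nu$.

**Algorithm 2.1** (*Predictor-corrector algorithm*)

*Step 0* Let $B_0=\{1,\dots,\lfloor n/2\rfloor\}$. Let $\hat x^0,\hat s^0$ be the indicator vectors of $B_0,\bar B_0$, normalized to length $\sqrt n$. Compute $\eta_{B_0}$.

*Step 1* (Scaling) Take the next pair in the list

$$\eta=\eta_{B_0}\exp(j/20),\qquad\alpha=\frac{\|(M+\eta I)^{-1}q\|}{2\sqrt n}\exp(i/20),$$

formed from the original data. Here $j=0,1,-1,2,-2,\dots$, and $i=0,1,\dots,\lceil200\ell\rceil$ for each $j$. Use the scaled data in Steps 2–4. Set $(\hat B,\hat x,\hat s)=(B_0,\hat x^0,\hat s^0)$ and $m=n$.

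*Step 2* (Predictor and corrector steps) Perform (2.2) for $t=0,\dots,T-1$, where $T=\lceil\ell^{19}\rceil$. Put $\bar y=T^{-1}\sum_ty^{t+1/2}$ and $(x,s)=z(\bar y)$.

*Step 3* (Update) Set $\hat B=\{j:x_j>s_j\}$. Obtain $\hat x,\hat s$ by normalizing $(x-s)^+$ and $(s-x)^+$ to length $\sqrt n$. If either vector is zero, go to Step 1. Replace $m$ by $\lceil m/2\rceil$. If $m\ge\ell^4$, go to Step 2.

*Step 4* (Termination) If $|J|>12\ell^6$, go to Step 1. Form $F$, and go to Step 1 if $\|F(0)\|>n^6$. Compute a point $p$ within $n^{-5}$ of the fixed point of $F$. If the basis $(\hat B\setminus J)\cup\{j\in J:p_j>0\}$ is optimal, return its basic solution in the original scaling. Otherwise go to Step 1.

An *iteration* is one pass through Steps 2 and 3. We work in exact real arithmetic and count factorizations and back-solves. The minimizations in (2.2) do not involve $M$. They are separable apart from two constraints, and we treat them as exact.

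Step 4 concerns a problem of dimension $O(\ell^6)$. For a $(1-\nu)$-contraction of a ball of radius $\rho$ in $R^d$ into itself, the ellipsoid algorithm of [16] finds the fixed point to accuracy $\varepsilon$ in $O(d^2\log(2+\rho/(\varepsilon\nu)))$ steps. Here we may take $\rho=n^6/\nu$, so the cost is polynomial in $\ell$.

The algorithm is deterministic, and every answer it returns is correct.

For the rest of this section we assume (1.2). The vectors $q$ and $M^{-1}q$ then have uniformly distributed directions. Thus, almost surely, $x^B\ne0$ for $B\neq\emptyset$, and $s^B\ne0$ for $\bar B\neq\emptyset$. By invariance under $O(B)\times O(\bar B)$, the directions of $x^B$ and $s^B$ are independent and uniform in $R^B$ and $R^{\bar B}$. In particular, almost surely no entry of any $u^B$ vanishes, and the optimal basis is unique.

The first lemma is the main probabilistic estimate.

**Lemma 2.1** *Fix $B$ with $0.4n\le|B|\le0.6n$, and let $P$ be the pivot transform of $M/\eta_B$ at $B$. With probability at least $1-n^{-3}$,*

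$$\sigma_i(P)\le Cn/i\qquad(\ell^2\le i\le n), \tag{2.5}$$

$$c\,\sigma_{\lceil3n/4\rceil}(M)\le\eta_B\le C\,\sigma_{\lceil n/4\rceil}(M). \tag{2.6}$$

*Proof* Put $k=|B|$. By (1.2), we may fix $(M,q)$ and replace $R^B$ by a uniformly random $k$-dimensional subspace $E$. The basic solution is the unique pair $x\in E$, $s\in E^\perp$ with $q=s-Mx$. Put $\eta=\|s\|/\|x\|$ and $H=\{x,s\}^\perp$. Let $M_E$ be the compression of $M$ to $E$, and let $\tilde P$ be the compression of $P$ to $H$. We claim that

$$\mathbb E\det(I+t\tilde P)\le(1+Ct)^n\qquad(t>0). \tag{2.7}$$

Choose uniformly an orthonormal basis $f_1,\dots,f_{n-2}$ of $H$ whose first $k-1$ vectors span $E\cap H$. For $S\subseteq\{1,\dots,n-2\}$, let $E_S$ be spanned by $x$ and the $f_i$ with $i\in\{1,\dots,k-1\}\triangle S$. Its dimension $k'$ satisfies $1\le k'\le n-1$ and $|k'-k|\le|S|$. Tucker's formula for the principal minors of a pivot transform [6, Sect. 4.1] gives

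$$\det\tilde P_{SS}=\eta^{k-k'}\,\frac{\det M_{E_S}}{\det M_E}. \tag{2.8}$$

Let $\mu_k$ be the measure on triples $(E,x,s)$ formed from the uniform probability measure for $E$ and Lebesgue measure on $E\times E^\perp$. Under $\mu_k$, the directions of $x,s$ form a uniform orthonormal pair, and their lengths have density

$$\kappa_k\|x\|^{k-1}\|s\|^{n-k-1},\qquad\kappa_k=\frac{4\pi^{n/2}}{\Gamma(k/2)\,\Gamma((n-k)/2)}.$$

Given $(x,s)$, the frame $(f_i)$ is uniform in $H$. Hence $E_S$ is uniform among the $k'$-dimensional subspaces that contain $x$ and are orthogonal to $s$. It follows that, after weighting by $\eta^{k-k'}$, the triple $(E_S,x,s)$ has measure $(\kappa_k/\kappa_{k'})\mu_{k'}$.

For fixed $E$, the linear bijection $(x,s)\mapsto s-Mx$ from $E\times E^\perp$ to $R^n$ has absolute Jacobian $\det M_E$. For every measurable $\varphi\ge0$, (2.8) therefore gives

$$
\begin{aligned}
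\int\varphi(q)\,\mathbb E\det\tilde P_{SS}\,dq
&=\int\varphi(s-Mx)\,\eta^{k-k'}\,\mathbb E_f\det M_{E_S}\,d\mu_k\\
&=\frac{\kappa_k}{\kappa_{k'}}\int\varphi(s-Mx)\det M_E\,d\mu_{k'}
=\frac{\kappa_k}{\kappa_{k'}}\int\varphi(q)\,dq .
\end{aligned}
$$

Thus $\mathbb E\det\tilde P_{SS}=\kappa_k/\kappa_{k'}$ for almost every $q$, regardless of $M$.

The function $k'\mapsto\log(\kappa_k/\kappa_{k'})$ is convex and vanishes at $k$. By Stirling's formula, it is at most $Cn$ at $1$ and at $n-1$. Both endpoints are at distance at least $n/3$ from $k$, so $\kappa_k/\kappa_{k'}\le C^{|S|}$. Summing $t^{|S|}\det\tilde P_{SS}$ over $S$ proves (2.7) for almost every $q$. At any $q\ne0$, the determinant is continuous in $q$ for almost every $E$. Fatou's lemma therefore gives (2.7) for every $q\neq0$.

Since $\tilde P$ is monotone, $(I+t\tilde P)^T(I+t\tilde P)\succeq I+t^2\tilde P^T\tilde P$. Hence $\sigma_i(\tilde P)\ge1/t$ implies $\det(I+t\tilde P)\ge2^{i/2}$. Take $t=ci/n$ with $c$ small. By (2.7) and Markov's inequality, this event has probability at most $\exp(-i/4)$. Summing over $i\ge\ell^2-4$ and using $\sigma_{i+4}(P)\le\sigma_i(\tilde P)$ proves (2.5).

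Finally, put $t=\sigma_{\lceil n/4\rceil}(M)/\eta_B$. The graph of $M/\eta_B$ contains a subspace of dimension at least $3n/4$ on which $\|s\|\le t\|x\|$. Imposing $x_{\bar B}=0$ leaves dimension at least $0.15n$, and then $\|v\|\le t\|u\|$. By (2.5), $1/t\le C$. This is the upper bound in (2.6). For the lower bound, use the leading $\lceil3n/4\rceil$ right singular vectors of $M$ and impose $s_B=0$. □

**Lemma 2.2** *Let $X$ be a uniformly random $d$-dimensional subspace of $R^I$, where $n/3\le|I|\le n$, and let $1\le m\le n/\ell$. Each of the following holds with probability at least $1-n^{-11m}$.*

(a) *For all $\xi\in X$ we have $\|\xi\|_{(m)}\le C\sqrt{(d+m\ell)/n}\,\|\xi\|$. Equivalently, the projection onto $X$ of every $m$-sparse unit vector has norm at most $C\sqrt{(d+m\ell)/n}$.*

(b) *Suppose $d\le57m$ and $m\le2n/\ell^2$, and put $\delta=\ell^{5/4}m/n$. For all orthogonal $a,b\in X$ of norm $\sqrt n$, more than $5m$ indices satisfy*

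$$\delta\le|a_j|\le2\delta,\qquad b_j\,\mathrm{sign}(a_j)\le-1. \tag{2.9}$$

*Proof* By concentration on the sphere [19], the projection of a fixed unit vector has norm above $\sqrt{d/|I|}+t$ with probability at most $2\exp(-cnt^2)$. Take $t=C\sqrt{m\ell/n}$ and a union bound over $1/2$-nets of the unit spheres of all $m$-dimensional coordinate subspaces. These nets have at most $(5n)^m$ points in total. This proves (a).

For (b), represent $X$ as the range of an $|I|\times d$ standard Gaussian matrix $G$. With probability at least $1-n^{-12m}$, all its singular values are $(1+o(1))\sqrt{|I|}$ [19]. Then $a=Ga'$ and $b=Gb'$, where $a',b'$ have norms in $[0.9,2]$ and make an angle $\pi/2+o(1)$. The set

$$\{g\in R^d:\ \delta\le g^Ta'\le2\delta,\ \ g^Tb'\le-1\}$$

therefore has Gaussian measure at least $c\delta$.

We use the relative Vapnik–Chervonenkis inequality [4]. Suppose a class of sets induces at most $K$ subsets on any $2N$ points. Then, except with probability $4K\exp(-cN\varepsilon)$, every member of measure at least $\varepsilon$ contains at least $N\varepsilon/2$ of $N$ independent sample points. Apply this to intersections of three halfspaces, with the rows of $G$ as the sample. Here $\log K\le Cm\ell$, whereas $N\varepsilon\ge cm\ell^{5/4}$. This proves (b). □

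We now collect the properties needed in the analysis. Call a basis $B$ *regular* if $0.4n\le|B|\le0.6n$, (2.6) holds, and the following two conditions hold.

**(R1)** The vectors $\tilde x=0.9\sqrt n\,|x^B|/\|x^B\|$, $\tilde s=0.9\sqrt n\,|s^B|/\|s^B\|$ and $\tilde w=\tilde x+\tilde s$ satisfy

$$\min_j\tilde w_j\ge n^{-3},\qquad\#\{j:\tilde w_j\le t\}\le nt\quad(t\ge\ell^2/n),\qquad\tilde x^T\hat x^0,\ \tilde s^T\hat s^0\ge0.3n.$$

**(R2)** For every integer $m\in[\ell^2,n/\ell]$, every basis $B'$ with $|B'\triangle B|\le7m$, and each $I\in\{B',\bar{B'}\}$, there is a subspace $X\subseteq R^I$ with the following properties.

(a) Let $\eta_B/2\le\eta\le2\eta_B$, and suppose that $s-Mx/\eta$ is a multiple of $q$. If $u,v$ are the parts of $(x,s)$ for $B'$, then $u_I=\xi+h$ with $\xi\in X$ and

$$\|h\|_{(m)}\le C\ell\,\|v\|_{[m]},\qquad\|h\|\le C\sqrt{\ell n/m}\,\|v\|_{[m]}.$$

(b) For all $\xi\in X$ we have $\|\xi\|_{(m)}\le C\sqrt{\ell m/n}\,\|\xi\|$.

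(c) If $m\le2n/\ell^2$, then $X$ satisfies the conclusion of Lemma 2.2(b).

**Lemma 2.3** *The optimal basis is regular with probability at least $1-Cn^{-2}$.*

*Proof* Regularity of $B$ is unchanged by $(M,q)\mapsto(\Sigma M\Sigma,\Sigma q)$, where $\Sigma$ is diagonal with entries $\pm1$. This map preserves the distribution, and exactly one of the $2^n$ choices of $\Sigma$ makes $B$ optimal. Hence

$$\Pr(\text{the optimal basis is not regular})=2^{-n}\sum_B\Pr(B\text{ is not regular}).$$

We may therefore take $B$ uniformly at random, independently of the data. Except with probability $n^{-3}$, all four intersections of $B,\bar B$ with $B_0,\bar B_0$ have size $(1/4+o(1))n$. Fix such a $B$. Lemma 2.1 gives (2.5) and (2.6).

Represent the directions of $x^B,s^B$ by the two parts of a standard Gaussian vector $g$. Except with probability $n^{-3}$, we have $\tilde w_j=(0.9\sqrt2+o(1))|g_j|$ for all $j$, and both inner products in (R1) equal $(0.9/\sqrt{2\pi}+o(1))n>0.3n$. Moreover, $\Pr(1.25|g_j|\le t)\le0.64t$. A union bound gives the first assertion of (R1), except with probability $n^{-2}$. Chernoff's bound, applied at integer values of $nt$ with threshold $0.9nt$, gives the second.

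For (R2), fix $m$ and $B'$, and let $P'$ be the pivot transform of $M/\eta_B$ at $B'$. The splittings for $B$ and $B'$ agree on pairs $(x,s)$ that vanish on $B\triangle B'$. This imposes at most $14m$ linear conditions. The minimax characterization of singular values and (2.5) give

$$\sigma_i(P')\le\sigma_{i-14m}(P)\le Cn/i\qquad(i>r:=28m). \tag{2.10}$$

Partition $P'$ into four blocks according to $B'$ and $\bar{B'}$. Each block also satisfies (2.10). Replacing $\eta_B$ by $\eta\in[\eta_B/2,2\eta_B]$ only multiplies each block by a scalar in $[1/2,2]$.

Let $X$ be spanned by $u^{B'}_I$ and the leading $r$ left singular vectors of the two blocks with row set $I$. Then $\dim X\le57m$. Write the remainder of each block as $\sum_{k\ge0}T_k$, where $T_k$ contains the singular triples with indices in $(2^kr,2^{k+1}r]$.

Applying an independent uniform element of $O(B')\times O(\bar{B'})$ leaves the distribution of the data unchanged. We choose the singular vectors before applying it. Then $X$, and the left and right singular spaces of each $T_k$, are individually uniform given their dimensions. Lemma 2.2 applies to these $O(\ell)$ subspaces and gives (b) and (c). Together with (2.10), it also gives, for every $m$-sparse unit vector $b$,

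$$\|T_kb\|\le\frac{Cn}{2^kr}\sqrt{\frac{2^kr+m\ell}{n}}\le C\sqrt{\frac{\ell n}{2^km}},\qquad
\|T_kb\|_{(m)}\le\frac{Cn}{2^kr}\cdot\frac{2^kr+m\ell}{n}\le C(1+2^{-k}\ell).$$

Sum over the $O(\ell)$ values of $k$ and decompose $v$ into $m$-sparse vectors to obtain (a).

For each $m$ there are at most $(n+1)^{7m}$ choices of $B'$. The total failure probability in all uses of Lemma 2.2 is thus less than $n^{-3}$. □

Regularity covers all nearby bases and all vectors at once. The analysis below is therefore deterministic, although the iterates depend on the data.

## 3 The iteration bound

Assume that the optimal basis $B$ is regular. For the scaled data, let $\mathcal A=\{(x,s):s=Mx+q\}$, and let $\mathcal L$ be its linear span. Call the scaling *admissible* if some positive multiple $z^*=(x^*,s^*)$ of the scaled solution satisfies

$$0.9\sqrt n\le\|x^*\|,\|s^*\|\le1.1\sqrt n,\qquad\mathrm{dist}(z^*,\mathcal A)\le n^{-9}. \tag{3.1}$$

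Until Theorem 3.2, we fix an admissible scaling. Then $z^*\in\mathcal L$, and (R2) applies to every point of $\mathcal L$. The bounds in (R1) hold for $x^*$, $s^*$ and $w=x^*+s^*$.

For $\ell^2\le m\le n$ and $|B'\triangle B|\le7m$, the parts $u,v$ of any $z\in\mathcal L$ for $B'$ satisfy

$$\|u_I\|_{(m)}\le C\sqrt{\ell m/n}\,\|u_I\|+C\ell\,\|v\|_{[m]}\qquad(I=B',\bar{B'}). \tag{3.2}$$

This follows from (R2)(a),(b) when $m\le n/\ell$, and it is trivial otherwise.

We begin with an error bound. It determines $x$ and $s$ only up to separate scalar factors.

**Lemma 3.1** *Let $\ell^2\le m\le2n/\ell^2$, $\lambda=m/n$ and $R=\lambda\sqrt m$. Let $z=(x,s)\in\mathcal L$ have parts $U,V$ for the optimal basis. Suppose that there are $U',V',f\ge0$ with*

$$(U'+w)^TV'\le R^2,\qquad\|V-V'\|_{[m]}\le R,\qquad|U-U'|\le w+f,\qquad\|f\|_{(m)}\le R. \tag{3.3}$$

*Then there are real numbers $\rho_1,\rho_2$ such that*

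$$\|x-\rho_1x^*\|_{(m)}\le C(1+|\rho_1|)\ell^{7/4}R,\qquad\|s-\rho_2s^*\|_{(m)}\le C(1+|\rho_2|)\ell^{7/4}R.$$

*Proof* Let $S=\{j:V'_j>U'_j+w_j\}$ and $B'=B\triangle S$. By (3.3),

$$\|(U'+w)_S\|^2+\|V'_{\bar S}\|^2\le R^2.$$

At most $m$ indices of $S$ have $w_j>\lambda$, and by (R1) at most $m$ indices have $w_j\le\lambda$. Thus $|S|\le2m$. Splitting the indices at $w_j=\lambda$ also gives

$$\|V'_{\bar S}\|_1\le R^2/\lambda+\sqrt m\,R=2\sqrt m\,R.$$

For $B'$, the nonbasic part of $z$ consists of $V_{\bar S}$ and $U_S$, where $|U|\le U'+w+f$. The nonbasic part of $z^*$ is $w$ restricted to $S$. Both therefore have $[m]$-norm at most $CR$.

We treat $x$, using $I=B'$. The proof for $s$ uses the complement and is identical. By (R2)(a),

$$x_I=\xi+h,\qquad x^*_I=\xi^*+h^*,\qquad\xi,\xi^*\in X,\qquad\|h\|_{(m)},\|h^*\|_{(m)}\le C\ell R.$$

Also $\|h^*\|\le C\sqrt\ell\,\lambda\sqrt n=o(\sqrt n)$ and $\|x^*_{\bar I}\|\le R=o(\sqrt n)$. Hence $0.8\sqrt n\le\|\xi^*\|\le1.2\sqrt n$.

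Write $\xi=\rho_1\xi^*+\xi'$ with $\xi'\perp\xi^*$. Put $\tau=\|\xi'\|/\sqrt n$ and $\delta=\ell^{5/4}\lambda$. If $\tau>0$, apply (R2)(c) to the normalizations of $\xi^*$ and $\xi'$. From the indices it supplies, discard those in $S$ and those carrying the $m$ largest entries of $|h|$, $|h^*|$ or $f$. At least one index $j$ remains. It belongs to $B$ and satisfies

$$0.8\delta\le|\xi^*_j|\le2.4\delta,\qquad |h_j|,|h^*_j|\le C\ell\lambda\le\delta/2,\qquad f_j\le\lambda.$$

Since $x^*_j\ge0$, we have $\xi_j^*>0$. Consequently $\xi'_j\le-\tau$ and $w_j\le3\delta$. As $x_j=U_j$ and $U'_j\ge0$,

$$-4\delta\le-w_j-f_j\le x_j\le2.4|\rho_1|\delta-\tau+\delta/2.$$

Thus $\tau\le5(1+|\rho_1|)\delta$, which also holds if $\tau=0$. By (R2)(b),

$$\|\xi'\|_{(m)}\le C\sqrt{\ell m}\,\tau\le C(1+|\rho_1|)\ell^{7/4}R.$$

On $I$ we have $x-\rho_1x^*=\xi'+h-\rho_1h^*$. Outside $I$, its entries are nonbasic and have norm at most $C(1+|\rho_1|)R$. The assertion follows. □

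Call an iterate *$m$-accurate* if $\hat x^Tx^*,\hat s^Ts^*\ge0.3n$ and, for some $c_1,c_2\in[1/2,2]$,

$$d=(\hat x-\hat s)-(c_1x^*-c_2s^*)\quad\text{satisfies}\quad\|d\|_{(m)}\le3R. \tag{3.4}$$

By (R1) and (3.1), the initial iterate is $n$-accurate with $c_1=c_2=1$.

For an $m$-accurate iterate with $m\ge\ell^2$, we have

$$\|d\|\le3\lambda\sqrt n,\qquad|\hat x-c_1x^*|,\ |\hat s-c_2s^*|\le|d|,\qquad\hat u\le2w+|d|. \tag{3.5}$$

On the set $S=\hat B\triangle B$ of misclassified indices, $|d_j|\ge\hat u_j+w_j/2$. All but $m$ entries of $|d|$ are at most $3\lambda$, so (R1) gives $|S|\le7m$. Hence $\|d_S\|\le8R$.

Let $u^*,v^*$ be the parts of $z^*$ for $\hat B$. Then $v^*$ is $w$ restricted to $S$, and

$$\|v^*\|\le16R,\qquad\omega^Tv^*\le\tfrac12\|d_S\|^2+16\lambda\sqrt{7m}\,R\le75R^2.$$

In particular, $2v^*\in\mathcal Y$.

For $y\in\mathcal Y$ and $u=u(y)$, write

$$u=\beta_1\hat x+\beta_2\hat s+g,\qquad g=(I-\Pi)u,\qquad r=D(u-\hat u),$$

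$$a^2=(\beta_1-1)^2+(\beta_2-1)^2+\frac{\|g\|^2}{\ell\lambda^2n},\qquad a\ge0.$$

Then $(u-\hat u)^TD(u-\hat u)=\theta R^2a^2$. Since $\|D\|\le\theta\lambda$, we obtain $\|r\|\le\theta\sqrt\lambda\,Ra$, and so

$$\|r\|_{[m]}\le2\theta Ra. \tag{3.6}$$

Define $\beta^*,g^*$ from $u^*$ in the same way. We have $\beta_1^*=\hat x^Tx^*/n$ and $\beta_2^*=\hat s^Ts^*/n$, so both lie in $[0.3,1.1]$. By (3.5), $\|g^*\|\le C\lambda\sqrt n$. The Cauchy–Schwarz inequality for $D$ now gives

$$(u-u^*)^Tr\ge\theta R^2(a^2-Ca). \tag{3.7}$$

**Lemma 3.2** *Suppose that the iterate is $m$-accurate and $m\ge\ell^4$. For every $y\in\mathcal Y$, the vector $u=u(y)$ satisfies $\|u\|_*\le C\ell^9R^2$ and*

$$(u-u^*)^Tr+(u^*)^Ty\le u^T(y-v^*)+n^{-5}R^2. \tag{3.8}$$

*Proof* Every $y\in\mathcal Y$ has $\|y\|_{[m]}\le300R$. Apply (3.2) to $z(y)-\beta_1c_1z^*$, with $B'=I=\hat B$. Its basic part on $\hat B$ is $(g+\beta_1(\hat x-c_1x^*))_{\hat B}$, which has norm at most $C(1+a)\lambda\sqrt{\ell n}$. Its nonbasic part is $y-r-\beta_1c_1v^*$, which has $[m]$-norm at most $C(1+a)R$. Using (3.4) and (3.5), and treating the complement of $\hat B$ in the same way, we get

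$$\|g\|_{(m)}\le C(1+a)\ell R.$$

Since $\hat u^Ty'\le150R^2$ for $y'\in\mathcal Y$, it follows that

$$\|u\|_*\le C(1+a)\ell R^2. \tag{3.9}$$

Next apply monotonicity to $z(y)$ and a point of $\mathcal A$ within $n^{-9}$ of $z^*$. As $\|z(y)-z^*\|\le C(1+a)\sqrt{\ell n}$ and $R^2\ge n^{-2}$,

$$(u-u^*)^T(y-r-v^*)\ge-(1+a)n^{-6}R^2.$$

Because $(u^*)^Tv^*=0$, this is (3.8) with $(1+a)n^{-6}$ in place of $n^{-5}$. Combining it with (3.7), (3.9) and $(u^*)^Ty\ge0$ yields

$$\theta(a^2-Ca)\le C(1+a)\ell.$$

Thus $a\le C\ell/\theta=C\ell^8$, and both assertions follow. □

**Lemma 3.3** *Under the assumptions of Lemma 3.2, the vector $\bar y$ of Step 2 satisfies*

$$u(\bar y)^T(\bar y-y')\le2\theta R^2/\ell\qquad\text{for all }y'\in\mathcal Y. \tag{3.10}$$

*Proof* The unit ball of $\|\cdot\|_\circ$ lies in $\mathcal Y-\mathcal Y$. By Lemma 3.2, the affine map $u(\cdot)$ therefore has Lipschitz constant at most $C\ell^9R^2\le1/\gamma$ from $\|\cdot\|_\circ$ to $\|\cdot\|_*$.

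We follow [14]. With $y=y^{t+1/2}$, the optimality conditions of (2.2) give

$$
\begin{aligned}
\gamma\,u(y)^T(y-y')\le{}&W(y',y^t)-W(y',y^{t+1})\\
&+\gamma\,(u(y)-u(y^t))^T(y-y^{t+1})-W(y^{t+1},y)-W(y,y^t).
\end{aligned}
$$

The second line is nonpositive by the Lipschitz bound and strong convexity. Sum over $t$ and use $W(y',y^0)\le\ell+1$. Since $u(\cdot)$ is affine and monotone, $u(y)^T(y-y')$ is convex in $y$. Its value at $\bar y$ is therefore at most $(\ell+1)/(\gamma T)\le2\ell^{-8}R^2$. □

We can now show that every iteration makes the intended progress.

**Theorem 3.1** *Suppose that the optimal basis is regular, the scaling is admissible, and the iterate is $m$-accurate with $m\ge\ell^4$. Then Steps 2 and 3 produce a $\lceil m/2\rceil$-accurate iterate.*

*Proof* Put $y=\bar y$, $u=u(y)$ and $(x,s)=z(y)$. By (3.8), and (3.10) with $y'=v^*$,

$$(u-u^*)^Tr+(u^*)^Ty\le3\theta R^2/\ell. \tag{3.11}$$

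We first bound $\beta_1,\beta_2$ away from zero. By the definition of $D$,

$$(u-u^*)^Tr=\theta R^2\sum_{i=1}^2(\beta_i-\beta_i^*)(\beta_i-1)+\frac{\theta\lambda}{\ell}(g-g^*)^Tg.$$

The last term is at least $-\theta\lambda\|g^*\|^2/(4\ell)\ge-C\theta R^2/\ell$. Hence the sum over $i$ is at most $C/\ell$. This places $(\beta_1,\beta_2)$ in a disk with center in $[0.65,1.05]^2$ and squared radius at most $0.245+C/\ell$. Therefore

$$0.15\le\beta_1,\beta_2\le1.55. \tag{3.12}$$

Next we verify the hypotheses of Lemma 3.1 at a finer scale. From (3.7), (3.8) and (3.11),

$$a\le C,\qquad(u^*)^Ty\le C\theta R^2,\qquad u^T(y-v^*)\ge-C\theta R^2.$$

Taking $y'=0$ in (3.10) gives $u^Ty\le C\theta R^2$, and hence $u^Tv^*\le C\theta R^2$. Taking $y'=v^*+y''/2$ gives $-u^Ty''\le C\theta R^2$ for every $y''\in\mathcal Y$. Thus $\|(-u)^+\|_*\le C\theta R^2$, and consequently

$$(u^+)^Ty+(u^+)^Tv^*+(u^*)^Ty\le C\theta R^2. \tag{3.13}$$

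The dual of a maximum of two norms is the infimal convolution of their duals. Hence $(-u)^+\le f_1+C\theta\omega$ for some $f_1\ge0$ with $\|f_1\|\le C\theta R$. By (3.4) and (3.5), there is $f_2\ge0$ with

$$(-u)^+\le C\theta w+f_2,\qquad\|f_2\|_{(m)}\le C\theta R. \tag{3.14}$$

Let $z'\ge0$ be the point whose parts for $\hat B$ are $u^+$ and $y$. Let $(U,V)$ and $(U',V')$ be the parts of $z(y)$ and $z'$ for the optimal basis. Then $(U'+w)^TV'$ equals the left side of (3.13).

The vector $V'-V$ equals $r$ outside $S$ and $(-u)^+$ on $S$. For $U'-U$ the roles are reversed. By (3.6), (3.14), $|S|\le7m$ and $\|w_S\|\le16R$,

$$\|V-V'\|_{[m]}\le C\theta R,\qquad|U-U'|\le w+f,\qquad\|f\|_{(m)}\le C\theta R,$$

where $f=f_2+|r|$.

Put $m'=\lceil m/\ell^2\rceil$ and $R'=(m')^{3/2}/n\ge\ell^{-3}R$. We have $\ell^2\le m'\le2m/\ell^2$ and $\|\cdot\|_{[m']}\le\ell\|\cdot\|_{[m]}$. Since $\theta=\ell^{-7}$, conditions (3.3) hold with $m',R'$. Lemma 3.1 gives

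$$\frac{\|x-\rho_1x^*\|}{\sqrt n}\le\frac{\|x-\rho_1x^*\|_{(m)}}{\sqrt m}\le\frac{\|x-\rho_1x^*\|_{(m')}}{\sqrt{m'}}\le C(1+|\rho_1|)\ell^{-1/4}\lambda, \tag{3.15}$$

and likewise for $s-\rho_2s^*$. Taking inner products with $\hat x/n$ and $\hat s/n$, we find

$$|\beta_i-\rho_i\beta_i^*|\le C(1+|\rho_i|)\ell^{-1/4}\qquad(i=1,2).$$

By (3.12), both $\rho_i$ lie in $[0.1,6]$.

The positive part is componentwise nonexpansive. So (3.15) shows that $(x-s)^+$ and $(s-x)^+$ differ from $\rho_1x^*$ and $\rho_2s^*$ by $o(R)$ in the $(m)$-norm, and by $o(\sqrt n)$ in the Euclidean norm. The normalizing factors in Step 3 are therefore bounded. The new iterate has both inner products at least $(0.9-o(1))n$. Its error vector satisfies $\|d\|_{(m)}=o(R)$, with

$$c_1=(1+o(1))\sqrt n/\|x^*\|,\qquad c_2=(1+o(1))\sqrt n/\|s^*\|.$$

The new value of $R$ is at least $R/\sqrt8$, so the new iterate is $\lceil m/2\rceil$-accurate. □

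**Lemma 3.4** *If the iterate is $m$-accurate and $\ell^4/2\le m<\ell^4$, then Step 4 returns the solution.*

*Proof* Every misclassified index has $\hat u_j\le|d_j|\le3R$, so it lies in $J$. On $J$ we have $w_j\le2(\hat u_j+|d_j|)\le12R$. By (R1), $|J|\le12nR\le12\ell^6$.

Let $\chi_j$ be $1$ on $B$ and $-1$ elsewhere, and put $p^*=x^*-s^*=\chi w$. Through (2.3), the fixed point of $F$ extends to a point $(x,s)\in\mathcal A$. With $p=x-s$, this point satisfies $x+s=(1-\nu)\phi$, where

$$\phi_j=\sqrt{p_j^2+\nu}\quad(j\in J),\qquad\phi_j=\chi_jp_j\quad(j\notin J).$$

Monotonicity and (3.1) give

$$\|p-p^*\|\le(1-\nu)\|\phi-w\|+\nu(\|w\|+3). \tag{3.16}$$

Since $\|\phi-w\|\le\|p-p^*\|+\sqrt{n\nu}$, we obtain $\|p\|\le2n^5$. Thus $\|F(0)\|\le2\|p_J\|\le n^6$, and both tests in Step 4 are passed.

Squaring (3.16) and using convexity gives $\|p-p^*\|^2\le\|\phi-w\|^2+Cn\nu$. The terms outside $J$ cancel, which leaves

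$$\sum_{j\in J}w_j(\phi_j-\chi_jp_j)\le Cn\nu.$$

All terms are positive and $w_j\ge n^{-3}$, so $\phi_j-\chi_jp_j\le Cn^{-5}$. The identity $(\phi_j-\chi_jp_j)(\phi_j+\chi_jp_j)=\nu$ then gives $\phi_j+\chi_jp_j\ge cn^{-4}$. Subtracting, we get $\chi_jp_j>n^{-5}$. The approximate fixed point therefore has the correct sign at every $j\in J$. □

It remains to show that an admissible scaling occurs early in the list.

**Theorem 3.2** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, and let $(M,q)$ have an orthogonally invariant distribution, with $M$ strictly monotone and $q\ne0$ almost surely. With probability at least $1-1/n$, Algorithm 2.1 returns the exact solution of* (1.1) *after $O(L\log^2n)$ iterations. It uses $O(L\log^2n)$ factorizations of Newton matrices and $O(L\log^{21}n)$ back-solves. The implied constants are absolute.*

*Proof* By Lemmas 2.1 and 2.3, with probability at least $1-1/n$ the optimal basis $B$ is regular and (2.6) also holds for $B_0$. Then $|\log(\eta_B/\eta_{B_0})|\le L+C$. One of the first $O(L)$ values of $\eta$ therefore satisfies $|\log(\eta/\eta_B)|\le1/40$. Fix this value.

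Let $x^0=-(M+\eta I)^{-1}q$, so that $Mx^0+q=-\eta x^0$. Monotonicity gives $(x^B-x^0)^T(s^B/\eta+x^0)\ge0$. Hence

$$\|x^0\|\le\|x^B-s^B/\eta\|\le2\|x^B\|.$$

Thus $\|x^B\|/\sqrt n$ is at least the smallest value of $\alpha$ in Step 1. If it is at most the largest value, some $\alpha$ approximates it within a factor $\exp(1/40)$. That scaling is admissible, with $z^*$ equal to the scaled solution.

Otherwise take the largest $\alpha$. Let $z^*$ be $t$ times the scaled solution, where $t\in(0,1)$ is chosen so that $\|x^*\|=\sqrt n$. The point $z^0=(x^0,-x^0)/\alpha$ belongs to $\mathcal A$ and has norm at most $2\sqrt2\,n^{-9.5}$. Since $z^*+(1-t)z^0\in\mathcal A$, this scaling is admissible as well.

For an admissible scaling, Theorem 3.1 and Lemma 3.4 show that the solution is returned. At most $O(L\ell)$ scalings are tried. Each of them, admissible or not, takes $O(\ell)$ iterations and $O(1)$ additional factorizations. Each factorization is used for $O(\ell^{19})$ back-solves. □

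## 4 Monotone matrices and random test problems

Regularization extends the result to matrices that are only monotone, including skew-symmetric and singular ones.

**Corollary 4.1** *Let $n\ge n_0$ and $\varepsilon>0$. Let $(M,q)$ be orthogonally invariant, with $M$ monotone and $q\neq0$ almost surely. With probability at least $1-1/n$, Algorithm 2.1 applied to $(M+\varepsilon I,q)$ stops after*

$$O\big(\log(2+\|M\|/\varepsilon)\,\log^2n\big)$$

*iterations. Its output satisfies $x,s\ge0$ and $x^Ts=0$. If* (1.1) *has a solution $(x',s')$, then $\|Mx+q-s\|\le\varepsilon\|x'\|$.*

*Proof* The regularized data are orthogonally invariant, and the singular values of $M+\varepsilon I$ lie in $[\varepsilon,\|M\|+\varepsilon]$. So Theorem 3.2 gives the iteration bound. Moreover,

$$0\ge(x-x')^T(s-s')\ge\varepsilon\,x^T(x-x').$$

Hence $\|x\|\le\|x'\|$, while $\|Mx+q-s\|=\varepsilon\|x\|$. □

The experiments in [9] compare a Gram matrix with the sum of a Gram matrix and a skew-symmetric matrix. For the Gaussian counterparts, our bound is uniform in the size of the skew-symmetric term.

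**Corollary 4.2** *Let $A,G\in R^{n\times n}$ and $q\in R^n$ have independent standard Gaussian entries. Let*

$$M=A^TA+t(G-G^T),$$

*where $t\ge0$ may depend on $n$. With probability tending to one, uniformly in $t$, Algorithm 2.1 finds the exact solution in $O(\log^2n)$ iterations.*

*Proof* The data satisfy the assumptions of Theorem 3.2. Put $k=\lceil3n/4\rceil$. By the Gaussian norm bound [19] and the Marchenko–Pastur and semicircle laws, with probability tending to one,

$$\|A^TA\|\le5n,\qquad\sigma_k(A^TA)\ge cn,\qquad\|G-G^T\|\le5\sqrt n,\qquad\sigma_k(G-G^T)\ge c\sqrt n.$$

Since $\|Mx\|\|x\|\ge x^TA^TAx$, we have $\sigma_k(M)\ge cn$. We also have $\sigma_k(M)\ge ct\sqrt n-5n$. Together these give $\sigma_k(M)\ge c(n+t\sqrt n)\ge c\|M\|$. Thus $L=O(1)$. □

The problems actually run in [9] have uniformly distributed entries and $q=e-Me$. They do not satisfy (1.2), and Corollary 4.2 does not cover them. We report no numerical experiments, since the parameters of Algorithm 2.1 are chosen for the asymptotic proof and are not practical.

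## 5 Conclusions

For every orthogonally invariant distribution of strictly monotone LCPs, the exact solution can be found with high probability from $O(L\log^2n)$ factorizations, each reused polylogarithmically many times. The matrix enters the bound only through the ratio of two quartiles of its singular values. The source of this uniformity is the identity in Lemma 2.1, in which the expected principal minors do not depend on $M$.

Three questions remain open. The first is whether an interior-point method such as that of [9] satisfies a comparable bound for all these distributions. The second is whether invariance under only the rotations that fix $e$ is enough, which would allow $q=e-Me$. The sign-change argument of Lemma 2.3 is unavailable in that model. The third is whether the factor $L$, which comes only from the search over $\eta$, can be removed.
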